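# Jumps of the two-level value function and the complexity of stationarity in linear-quadratic bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic bilevel program has an *original* form, in which the leader minimizes the two-level value function, and a *conventional* form, in which the variables of both players are minimized jointly. Dempe, Mordukhovich and Zemkoho asked how the stationary points of the two forms are related and showed that they solve the same multiplier system. We determine how hard these points are to compute when all feasible sets are bounded polyhedra, the follower solves a convex quadratic program, and the leader's objective is quadratic and convex in the follower's variable. For the original form, computing a weak C-stationary point is PLS-complete. Hardness holds with two leader variables, a convex leader objective, and a box-constrained follower whose Hessian has corank one. With one leader variable, polynomial time suffices. For the conventional form the task lies in CLS = PPAD ∩ PLS. Moreover, one can compute within CLS a point that is also stationary for the original form unless the two-level value function is discontinuous there. Hence the original task reduces to the conventional one when this function is continuous, and there is no general reduction unless PLS = CLS. The strong version of stationarity for the original form is NP-hard to attain, even for a constant lower-level solution map.

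**Keywords.** Bilevel programming, Two-level value function, C-stationarity, Lipschitz-like property, PLS, PPAD, CLS

**AMS subject classifications.** 90C26, 90C31, 90C33, 90C60, 68Q17

## 1. Introduction

We study problems in which a leader chooses $x\in X\subset\mathbb R^n$ and a follower replies with an element of
$$S(x):=\operatorname*{argmin}_y\{f(x,y)\mid y\in K(x)\}\subset\mathbb R^m .$$
If the follower breaks ties in the leader's favor, the leader faces the *original optimistic problem*
$$(\mathrm P_o)\qquad \min\{\varphi_o(x)\mid x\in X\}\quad\text{with}\quad \varphi_o(x):=\min_y\{F(x,y)\mid y\in S(x)\}.$$
The function $\varphi_o$ is the *two-level value function*, and $S_o(x)$ denotes the set of minimizers in its definition. Most of the literature treats instead the *conventional problem*
$$(\mathrm P)\qquad \min_{x,y}\{F(x,y)\mid x\in X,\ y\in S(x)\}.$$
The two problems agree on global solutions but not on local ones; see [5].

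Dempe, Mordukhovich and Zemkoho [6] asked how the stationary points of $(\mathrm P_o)$ and $(\mathrm P)$ are related. They derived optimality conditions for $(\mathrm P_o)$ from the Lipschitz continuity of $\varphi_o$, which they obtained from Lipschitz-like properties of the lower-level solution maps. Their comparison [6, Theorem 6.9] says that weak stationarity for $(\mathrm P_o)$ is weak stationarity for $(\mathrm P)$ together with the requirement $y\in S_o(x)$. They drew no such conclusion for the strong notions.

The requirement $y\in S_o(x)$ looks harmless, and in the class considered here it can be checked in polynomial time. We show that it changes the complexity of the problem, and that it can do so only through discontinuities of $\varphi_o$.

We work with *linear-quadratic* programs:
$$X:=\{x\mid Gx\le a\},\qquad K(x):=\{y\mid g(x,y):=Ay+Bx-b\le0\},$$
$$f(x,y):=\tfrac12y^\top Qy+(Rx+q)^\top y,$$
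where $g$ has $p$ components. The following is assumed throughout.

**(H)** The data are rational. The sets $X$ and $K(x)$, $x\in X$, are nonempty and bounded. The matrix $Q$ is symmetric positive semidefinite. The function $F$ is a polynomial of degree at most two and is convex in $y$.

No constraint qualification is imposed, and neither lower-level solutions nor multipliers need be unique. Stationary points always exist and can be verified efficiently, so the relevant complexity classes are those of total search problems. The class PLS [14] captures existence proofs by descent, and PPAD [17] captures those by Brouwer's theorem. Their intersection is CLS [4, 8], the class of gradient descent on a polytope. It is generally believed that PLS $\ne$ CLS, and this is known relative to an oracle [10]. Our results on computing an exact weak C-stationary point are as follows.

| Problem | Complexity |
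|---|---|
| $(\mathrm P_o)$ | PLS-complete, already for $n=2$ and convex $F$ |
| $(\mathrm P_o)$ with $n=1$ | polynomial time |
| $(\mathrm P_o)$ with $\varphi_o$ continuous on $X$ | CLS-complete |
| $(\mathrm P)$ | CLS-complete |

Earlier complexity results in bilevel programming concern global solutions [2, 13], the recognition of local solutions [23], and their computation [18]. Sugishita and Carvalho [21] find a local solution of a linear bilevel program with one leader variable in polynomial time. Tian and So [22] study stationarity tests for piecewise affine functions. For single-level problems, Fearnley, Goldberg, Hollender and Savani proved that computing a KKT point on a box is CLS-complete, first for smooth functions [8] and then for quadratic ones [9]. Hollender and Zampetakis [12] proved PLS-completeness for smooth functions on unbounded domains. We are not aware of a published result separating the two optimistic formulations in this sense.

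Several of our tools are borrowed. The simulation of circuit gates by quadratic terms with decaying weights, and the use of shifted grids, are adapted from [9]. The planar drawing of a local search instance follows the idea in [8, 12]. The sawtooth approximation of a square is that of [24], and the rounding device is the one in [11].

Section 2 fixes the definitions and collects these tools. Section 3 proves the upper bounds, and Section 4 proves PLS-hardness. Section 5 compares the two models and treats the strong notions.

## 2. Background material

Put $\mathcal L(x,y,u):=Qy+Rx+q+A^\top u$. A triple $(x,y,u)$ is *feasible* if
$$Gx\le a,\qquad \mathcal L(x,y,u)=0,\qquad g(x,y)\le0,\qquad u\ge0 \tag{2.1}$$
and $u^\top g(x,y)=0$. For $x\in X$ we have $y\in S(x)$ if and only if such a $u$ exists. At a feasible triple, let
$$\eta:=\{i\mid u_i=0>g_i\},\qquad\theta:=\{i\mid u_i=0=g_i\},\qquad\nu:=\{i\mid u_i>0=g_i\}.$$

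**DEFINITION 2.1** (stationarity; see [6, Section 6] and [19]). *A vector $\omega=(x,y,u,\alpha,\beta,\gamma)$ is* C-stationary *if $(x,y,u)$ is feasible and*
$$\nabla_xF(x,y)+G^\top\alpha+B^\top\beta+R^\top\gamma=0,\qquad\alpha\ge0, \tag{2.2}$$
$$\nabla_yF(x,y)+A^\top\beta+Q\gamma=0, \tag{2.3}$$
$$\beta_\eta=0,\qquad(A\gamma)_\nu=0,\qquad\beta_i(A\gamma)_i\ge0\ \text{ for } i\in\theta, \tag{2.4}$$
*together with $\alpha^\top(Gx-a)=0$. It is* M-stationary *if, in addition, $\beta_i$ and $(A\gamma)_i$ are never both negative.*

In the terminology of [6], the pair $(x,y)$ is then *weak C-stationary* (or *weak M-stationary*) *for* $(\mathrm P)$. If also $y\in S_o(x)$, then $x$ has the corresponding property *for* $(\mathrm P_o)$. We consider two search problems.

- $\mathrm{STAT}(\mathrm P)$: find a C-stationary vector.
- $\mathrm{STAT}(\mathrm P_o)$: find a C-stationary vector with $y\in S_o(x)$.

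All parts of (H) can be checked in polynomial time except the nonemptiness of every $K(x)$. To avoid a promise, we also accept a point $x\in X$ with $K(x)=\emptyset$ as an answer. Our hard instances have no such points.

**THEOREM 2.2** (known facts on total search problems).

(i) [7, Proposition 2.2] *Consider self-maps $\Phi$ of rational polytopes that are computable in polynomial time and have Lipschitz constants of polynomial bit length. Finding $x$ with $\|x-\Phi(x)\|\le\tau$, for $\tau>0$ given in binary, is in* PPAD.

(ii) [8, 9] CLS = PPAD ∩ PLS, *and finding a KKT point of a quadratic polynomial on $[0,1]^n$ is* CLS-*complete.*

(iii) (Morioka; see [8, Section 2.2]) *The following problem* ITER *is* PLS-*complete. A Boolean circuit computes a self-map $\chi$ of $\{0,\dots,N-1\}$, where $N$ is a power of two, with $\chi(j)\ge j$ and $\chi(0)>0$. Find $j$ with $\chi(j)>j$ and $\chi(\chi(j))=\chi(j)$.*

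(iv) [3] PPAD *is closed under polynomial-time Turing reductions.*

Scaling $F$, $f$ and the constraints does not affect stationarity, so in the upper bounds we take the data to be integers. Let $L$ be the input length. A rational object is *small* if its encoding length is bounded by a fixed polynomial in $L$. The letter $C$ denotes various numbers of the form $2^{\operatorname{poly}(L)}$. Precision parameters are chosen last, with polynomial bit length, and $C$ never depends on them.

We use the following standard facts freely; see [20, Chapter 10]. A nonempty polyhedron defined by small inequalities contains a small point and has Hoffman constant at most $C$. Its image under a small matrix is defined by small inequalities. Convex quadratic programs can be solved exactly in polynomial time [15].

**LEMMA 2.3** (rounding; cf. [11]). *Given $d$ and $\ell$, there are a number $\delta=2^{-\operatorname{poly}(d,\ell)}$ and a polynomial-time map $z\mapsto\bar z$ on $\mathbb Q^d$ such that*
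$$c^\top z\le c_0+\delta\ \Longrightarrow\ c^\top\bar z\le c_0$$
*for all $c\in\mathbb Z^d$ and $c_0\in\mathbb Z$ with $\|c\|_\infty\le2^\ell$.*

*Proof.* Put $\epsilon:=1/(3d2^\ell)$, $T:=2^{d^2}\epsilon^{-d}$ and $\delta:=1/(3T)$. The algorithm of [16, Proposition 1.39] finds an integer $t\in[1,T]$ and $w\in\mathbb Z^d$ with $\|tz-w\|_\infty\le\epsilon$. The hypothesis gives $c^\top w\le tc_0+2/3$, so $c^\top w\le tc_0$ by integrality. Take $\bar z:=w/t$. □

A *pattern* selects, for each upper-level constraint $j$, one of the equations $\alpha_j=0$ and $(Gx)_j=a_j$. For each lower-level constraint $i$ it selects one of

- (a) $u_i=0$ and $\beta_i=0$;
- (b) $g_i=0$ and $(A\gamma)_i=0$;
- (c$\pm$) $u_i=g_i=0$, $\ \pm\beta_i\ge0$ and $\pm(A\gamma)_i\ge0$.

Together with (2.1)–(2.3), these relations define the *pattern polyhedron*. The C-stationary vectors form the union of all pattern polyhedra. The M-stationary ones form the union of those that do not use (c$-$).

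**LEMMA 2.4** (values on a pattern). *The function $F$ is constant on every pattern polyhedron.*

*Proof.* Take two of its points and let $\Delta$ denote differences. We have $R\Delta x+Q\Delta y=-A^\top\Delta u$. At either point, (2.2) and (2.3) therefore give
$$\nabla F^\top(\Delta x,\Delta y)=-\alpha^\top G\Delta x-\beta^\top\Delta g+(A\gamma)^\top\Delta u .$$
Every summand on the right vanishes by the pattern. Since $F$ is quadratic, $\Delta F$ is the mean of the two left-hand sides, and hence zero. □

## 3. Upper bounds

### 3.1. Fixed-point approach

Let $(x,y,u)$ be feasible. For $y'\in K(x)$ we have
$$f(x,y')-f(x,y)=\tfrac12(y'-y)^\top Q(y'-y)-u^\top g(x,y').$$
Consequently,
$$S(x)=\{y'\in K(x)\mid Qy'=Qy,\ g_\nu(x,y')=0\}. \tag{3.1}$$
In particular, $\varphi_o(x)$ and a point of $S_o(x)$ are computable in polynomial time.

Let $T_X(x)$ be the cone of feasible directions of $X$ at $x$. We call the triple *accessible* if
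$$-\nabla_yF(x,y)=Rh+Qw+A^\top\lambda\quad\text{for some } h\in T_X(x),\ w,\ \lambda\ \text{ with }\lambda_\eta=0,\ \lambda_\theta\ge0. \tag{3.2}$$
This linear condition links stationarity to the continuity of $\varphi_o$.

**LEMMA 3.1** (accessible triples). *Let $(x,y,u)$ be feasible.*

(i) *We have $y\in S_o(x)$ if and only if (3.2) holds with $h=0$.*

(ii) *If (3.2) holds, then $F(x,y)\le\liminf_{t\downarrow0}\varphi_o(x+th)$. Hence $y\in S_o(x)$ if $\varphi_o$ is continuous at $x$ relative to $X$.*

*Proof.* By (3.1), for fixed $h$ condition (3.2) is the KKT system stating that $y$ minimizes the convex function $F(x,\cdot)+\langle Rh,\cdot\rangle$ on $S(x)$. This gives (i).

For (ii), choose $t_k\downarrow0$ realizing the lower limit and $y_k\in S_o(x+t_kh)$ with $y_k\to\hat y$. The graph of $S$ is a finite union of polyhedra, so $\hat y\in S(x)$. Put $d:=y-\hat y$. Then $Qd=0$ by (3.1), and $(Rx+q)^\top d=0$ because $f(x,y)=f(x,\hat y)$.

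For large $k$, every constraint active at $(x+t_kh,y_k)$ is active at $(x,\hat y)$. Thus $d$ is a feasible direction at $y_k$, and
$$0\le\nabla_yf(x+t_kh,y_k)^\top d=t_k(Rh)^\top d .$$
It follows that $F(x,y)\le F(x,\hat y)-(Rh)^\top d\le F(x,\hat y)$, and the last number is the lower limit. □

**THEOREM 3.2** (accessible stationary points). *Under* (H), *finding a C-stationary vector whose triple is accessible is in* PPAD.

*Proof.* Let $\sigma=2^{-\operatorname{poly}(L)}$ be sufficiently close to zero, and put
$$\varepsilon:=\sigma^2,\qquad e:=(\varepsilon,\varepsilon^2,\dots,\varepsilon^p),\qquad\tau:=\varepsilon^{p+1}.$$
For $x\in X$, let $y=y(x)$ be the unique minimizer over $\mathbb R^m$ of
$$f(x,y)+\sigma F(x,y)+\frac\tau2\|y\|^2+\frac1{2\tau}\|(g(x,y)-e)_+\|^2 .$$
With $u:=(g(x,y)-e)_+/\tau$, we have
$$\mathcal L(x,y,u)=-\sigma\nabla_yF-\tau y. \tag{3.3}$$
Let $D$ be the diagonal matrix with entries $\min\{u_i/\tau^2,1/\tau\}$, and define
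$$\gamma:=-(Q+\sigma I+A^\top DA)^{-1}\nabla_yF,\qquad\beta:=DA\gamma,$$
$$\Phi(x):=\Pi_X\big(x-\nabla_xF-B^\top\beta-R^\top\gamma\big),$$
where $\Pi_X$ is the Euclidean projection. Note that $\gamma$ and $\Phi$ use $Q$ and $R$, and not the second derivatives of the perturbed follower objective.

The map $\Phi$ is computable in polynomial time. By strong convexity, $y(\cdot)$ has norm and Lipschitz constant at most $C/\tau^2$. Hence $\Phi$ has a Lipschitz constant of polynomial bit length. By Theorem 2.2(i), it suffices to convert a point $x\in X$ with $\|x-\Phi(x)\|\le\tau$ into an answer. We may assume $K(x)\ne\emptyset$.

The projection gives $\alpha\ge0$, supported on a set $\mathcal I$ of linearly independent constraints active at $\Phi(x)$, such that
$$\nabla_xF+G^\top\alpha+B^\top\beta+R^\top\gamma=x-\Phi(x),\qquad\nabla_yF+A^\top\beta+Q\gamma=-\sigma\gamma. \tag{3.4}$$
The main task is to prove that $\sigma\gamma$ is close to zero.

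*Step 1: $\|y\|,\|u\|\le C$.* Let $y^*$ minimize $f+\sigma F+\frac\tau2\|\cdot\|^2$ subject to $g(x,\cdot)\le e$, and let $u^*$ be a basic multiplier. Both have norm at most $C$. Write $z:=g(x,y)-e$ and $z^*:=g(x,y^*)-e$. We have $z\le\tau u$, $u^\top z=\tau\|u\|^2$, $z^*\le0$ and $u^{*\top}z^*=0$. Monotonicity of the gradient yields
$$0\ge(u-u^*)^\top(z-z^*)\ge\tau\|u\|^2-\tau u^\top u^* .$$
Thus $\|u\|\le\|u^*\|\le C$. Then $g(x,y)\le e+\tau u$ gives $\|y\|\le C$.

*Step 2: $\|\alpha\|,\|\beta\|,\|\gamma\|\le C/\sigma$.* The bound on $\gamma$ follows from its definition. The vector $\beta$ is supported on $\mathcal J:=\{i\mid u_i>0\}$, and
$$|(Gx-a)_j|\le C\tau\quad(j\in\mathcal I),\qquad|g_i(x,y)-\varepsilon^i|\le C\tau\quad(i\in\mathcal J). \tag{3.5}$$
Suppose that the system $G^\top\hat\alpha+B^\top\hat\beta=0$, $A^\top\hat\beta=0$ has a solution supported on $(\mathcal I,\mathcal J)$ with $\hat\beta\ne0$. Then it has a small integer solution of this kind. Multiplying the system by $(x,y)$ and using (3.5) gives
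$$\Big|\hat\alpha^\top a+\hat\beta^\top b+\sum_i\hat\beta_i\varepsilon^i\Big|\le C\varepsilon^{p+1}.$$
Inside the absolute value stands a nonzero integer polynomial in $\varepsilon$ of degree at most $p$, with coefficients bounded by $C$. Its absolute value is at least $\varepsilon^p/2$, a contradiction.

Hence $\beta$ is determined by $G^\top\alpha+B^\top\beta$ and $A^\top\beta$. By (3.4), $\|\beta\|\le C(1+\|\gamma\|)$. The bound on $\alpha$ now follows from (3.4) and linear independence.

*Step 3: $\|\sigma\gamma\|\le C\sqrt\sigma$.* Define a pattern as follows. Select $(Gx)_j=a_j$ for $j\in\mathcal I$, and $\alpha_j=0$ otherwise. Select (a) if $u_i=0$, and (b) if $u_i\ge\tau$. If $0<u_i<\tau$, select (c$\pm$) according to the sign of $(A\gamma)_i$.

The relations of this pattern that involve only $(x,y,u)$, including (2.1), hold up to $C\sigma$. By Lemma 2.3 they have an exact solution. By Hoffman's bound they have one, say $(x^\circ,y^\circ,u^\circ)$, within distance $C\sigma$ of $(x,y,u)$. Write $\Delta x:=x-x^\circ$, and similarly for the other quantities. From (3.3),
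$$-\sigma\nabla_yF=\tau y+R\Delta x+Q\Delta y+A^\top\Delta u .$$
Multiply by $\gamma$ and substitute for $R^\top\gamma$ and $Q\gamma$ from (3.4):
$$\begin{aligned}-\sigma\gamma^\top\nabla_yF={}&\tau\gamma^\top y+(x-\Phi(x)-\nabla_xF)^\top\Delta x-(\nabla_yF+\sigma\gamma)^\top\Delta y\\&-\alpha^\top G\Delta x-\beta^\top\Delta g+(A\gamma)^\top\Delta u .\end{aligned}$$
Every term on the right is at most $C\sigma$ in absolute value.

- For the first three terms, use Steps 1 and 2.
- For the next two, (3.5) gives $|(G\Delta x)_j|\le C\tau$ on $\mathcal I$ and $|\Delta g_i|\le C\sigma^2$ on $\mathcal J$.
- For the last, $\Delta u_i=0$ in case (a), $(A\gamma)_i=\tau\beta_i$ in case (b), and $|\Delta u_i|\le\tau$ in case (c$\pm$).

Therefore
$$\sigma\|\gamma\|^2\le\gamma^\top(Q+\sigma I+A^\top DA)\gamma=-\gamma^\top\nabla_yF\le C,$$
which proves the claim.

*Step 4: rounding.* The vector $\omega=(x,y,u,\alpha,\beta,\gamma)$ now satisfies every relation of the pattern polyhedron up to $C\sqrt\sigma$. Lemma 2.3 turns it into an exact C-stationary vector $\bar\omega$ with the same pattern.

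Let $V$ be the cone of all right-hand sides in (3.2) at $(\bar x,\bar y,\bar u)$. It is defined by small inequalities, with a size bound that does not depend on the index sets. We take $\ell$ in Lemma 2.3 large enough to cover these inequalities composed with $-\nabla_yF$. By (3.3),
$$-\nabla_yF(x,y)-\frac\tau\sigma y=R\,\frac{x-\bar x}\sigma+Q\,\frac{y-\bar y}\sigma+A^\top\frac{u-\bar u}\sigma .$$
The right-hand side belongs to $V$. Indeed, $x-\bar x\in T_X(\bar x)$, and $u_i-\bar u_i\ge0$ whenever $\bar u_i=0$. If $g_i(\bar x,\bar y)<0$, then $i$ has type (a), so $u_i=\bar u_i=0$.

Thus $\omega$ satisfies the linear inequalities expressing $-\nabla_yF\in V$ up to $C\tau/\sigma$. They hold exactly at $\bar\omega$, whose triple is therefore accessible. □

### 3.2. Local search approach

Without continuity of $\varphi_o$, we enforce $y\in S_o(x)$ by descent.

**THEOREM 3.3** (membership in PLS). *Under* (H), *finding an M-stationary vector with $y\in S_o(x)$ is in* PLS.

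*Proof.* Let $1/\sigma=2^{\operatorname{poly}(L)}$ be a sufficiently large integer. Consider vectors $z=(x,y,u,r,r')$ with $u,r,r'\ge0$ and $u^\top r'=0$, and put
$$\rho(z):=\big(Gx-a+r,\ g(x,y)+r',\ \mathcal L(x,y,u)\big),\qquad\Psi(z):=F(x,y)+\frac{\|\rho(z)\|^2}{2\sigma}.$$
Boundedness in (H) gives $\|(x,y)\|\le C(1+\|\rho\|)$. Hence $\Psi\ge-C+\|\rho\|^2/(4\sigma)$.

We search over such vectors with all coordinates in $\sigma^2\mathbb Z$. Given a small feasible triple, we add its slacks and round all coordinates down. This gives a grid point of norm at most some $C_0=2^{\operatorname{poly}(L)}$, at which $\Psi$ exceeds the triple's value of $F$ by at most $C\sigma^2$. Start from such a point $z^0$. Whenever $\Psi(z)\le\Psi(z^0)$, we have $\|\rho(z)\|\le C\sqrt\sigma$ and $\|(x,y)\|\le C$.

If an admissible change of one coordinate by $\pm\sigma^2$ decreases $\Psi$, we make that move. Otherwise the derivative of $\Psi$ in every admissible coordinate direction is at least $-C\sigma$. Put $(\alpha,\beta,\gamma):=\rho(z)/\sigma$. Then $\nabla_x\Psi$ and $\nabla_y\Psi$ are the left-hand sides of the equations in (2.2) and (2.3), and
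$$\nabla_r\Psi=\alpha,\qquad\nabla_{r'}\Psi=\beta,\qquad\nabla_u\Psi=A\gamma .$$
Select $\alpha_j=0$ if $r_j>0$, and $(Gx)_j=a_j$ otherwise. Select (a) if $r_i'>0$, (b) if $u_i>0$, and (c+) otherwise. The vector $(x,y,u,\alpha,\beta,\gamma)$ satisfies this pattern up to $C\sqrt\sigma$.

By Lemma 2.3 the pattern polyhedron is nonempty. We compute a small point $\bar\omega$ in it by linear programming. It is M-stationary, and Hoffman's bound with Lemma 2.4 gives
$$F(\bar x,\bar y)\le\Psi(z)+C\sqrt\sigma .$$
If $\bar y\in S_o(\bar x)$, we declare $z$ locally optimal and return $\bar\omega$. Otherwise $F(\bar x,\bar y)-\varphi_o(\bar x)$ is a positive small rational, so it is at least $1/C$. We then move to the grid point obtained from a small feasible triple $(\bar x,\hat y,\hat u)$ with $\hat y\in S_o(\bar x)$. This decreases $\Psi$.

It remains to make the search space finite. On the grid, $\Psi$ takes values in $(\sigma^4/2)\mathbb Z$. Thus both kinds of moves preserve the conditions
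$$\Psi(z)\le\Psi(z^0),\qquad\|z\|\le C_0+2\sigma^{-2}\big(\Psi(z^0)-\Psi(z)\big).$$
These conditions are easy to check and force polynomial encoding length. We have described a PLS problem. □

### 3.3. One leader variable

For linear bilevel programs, the local minimizer in the next theorem is provided by [21].

**THEOREM 3.4** (polynomial solvability for $n=1$). *Assume* (H) *and $n=1$. One can compute in polynomial time a solution of $\mathrm{STAT}(\mathrm P_o)$ whose component $x$ is a local minimizer of $(\mathrm P_o)$.*

*Proof. Step 1: a local minimizer.* Divide the interval $X$ into equal steps of length at most $2^{-\operatorname{poly}(L)}$. By bisection, find a grid point $x_g$ at which $\varphi_o$ does not exceed its values at the neighboring grid points. Let $X'$ be the union of the steps adjacent to $x_g$. If $x_g$ minimizes $\varphi_o$ on $X'$, it is a local minimizer on $X$.

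Otherwise every minimizer $x^*$ on $X'$ lies off the grid and is a local minimizer on $X$. With $y^*\in S_o(x^*)$ and a multiplier $u^*$, it gives a local minimizer of $F$ over the feasible triples. Since the constraint functions are affine, this triple extends to an M-stationary vector [25].

Project a pattern polyhedron containing that vector onto the $x$-axis. The image is an interval with small endpoints. By Lemma 2.4 we have $\varphi_o\le\varphi_o(x^*)<\varphi_o(x_g)$ on it. Thus one endpoint lies between $x_g$ and $x^*$ and minimizes $\varphi_o$ on $X'$. Lemma 2.3 applied to $x_g$ returns this endpoint.

Comparing the two candidates gives a local minimizer $x$. Fix $y\in S_o(x)$ and a multiplier $u$.

*Step 2: one-sided multipliers.* Let $\Gamma$ be the set of pairs $(\beta,\gamma)$ satisfying (2.3) and (2.4), and put $\xi:=\nabla_xF+B^\top\beta+R^\top\gamma\in\mathbb R$. For each $h\in\{-1,1\}\cap T_X(x)$ we construct a pair in $\Gamma$ with $h\xi\ge0$.

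Take disjoint sets $\nu',\theta'$ with $\nu\subset\nu'$ and $\nu'\cup\theta'\subset\nu\cup\theta$. The KKT pairs of
$$\min\big\{\tfrac12\gamma^\top Q\gamma+\nabla_yF^\top\gamma\ \big|\ (A\gamma)_{\nu'}=0,\ (A\gamma)_{\theta'}\le0\big\} \tag{3.6}$$
belong to $\Gamma$. This program is solvable exactly when $\nabla_yF^\top d\ge0$ for all of its feasible points $d$ with $Qd=0$. For $(\nu',\theta')=(\nu,\theta)$ this holds by (3.1), since $y\in S_o(x)$. Let $(\beta^0,\gamma^0)$ be a KKT pair for that choice. Now consider
$$\min\big\{\tfrac12w^\top Qw+(Rh)^\top w\ \big|\ (Aw+Bh)_\nu=0,\ (Aw+Bh)_\theta\le0\big\}. \tag{3.7}$$

If (3.7) is infeasible, Farkas' lemma gives $\hat\beta$ with $\hat\beta_\eta=0$, $\hat\beta_\theta\ge0$, $A^\top\hat\beta=0$ and $hB^\top\hat\beta>0$. The products $\hat\beta_i(A\gamma^0)_i$ are nonpositive and sum to zero, so all vanish. Hence $(\beta^0+t\hat\beta,\gamma^0)$ works for large $t$.

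If (3.7) is unbounded, there is $d$ with $Qd=0$, $(Ad)_\nu=0$, $(Ad)_\theta\le0$ and $(Rh)^\top d<0$. Then $(\beta^0,\gamma^0-td)$ works for large $t$.

Otherwise let $\lambda$ be a multiplier of (3.7). For each solution $w$, the triple $(x,y,u)+t(h,w,\lambda)$ is feasible for $t>0$ near zero. Hence $\nabla F^\top(h,w)\ge0$. Choose a solution $w$ minimizing $\nabla_yF^\top w$, and put
$$\nu':=\nu\cup\{i\in\theta\mid\lambda_i>0\},\qquad\theta':=\{i\in\theta\setminus\nu'\mid(Aw+Bh)_i=0\}.$$
This choice of $w$ makes (3.6) solvable. Any of its KKT pairs satisfies
$$h\xi=\nabla F^\top(h,w)+\beta^\top(Aw+Bh)-\lambda^\top A\gamma=\nabla F^\top(h,w)\ge0 .$$

*Step 3: interpolation.* If $x$ is an endpoint of $X$, we are done. Otherwise we have pairs in $\Gamma$ with $\xi\le0$ and with $\xi\ge0$, and we need one with $\xi=0$.

For finite vectors $l^-\le0\le l^+$, replace the constraints of (3.6) by $(A\gamma)_\nu=0$ and $l^-\le(A\gamma)_\theta\le l^+$. The resulting program is solvable, and its KKT pairs form a convex subset of $\Gamma$. Every pair in $\Gamma$ arises in this way, with $l^-=\min\{(A\gamma)_\theta,0\}$ and $l^+=\max\{(A\gamma)_\theta,0\}$.

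Interpolate linearly between the bounds of our two pairs, and let $\Gamma_t$, $t\in[0,1]$, be the corresponding KKT sets. Bisection gives two parameters at distance $2^{-\operatorname{poly}(L)}$, one admitting $\xi\le0$ and the other $\xi\ge0$. At each of them, fix the active bounds and the sign of $\xi$. This defines two polyhedra of polynomial description length in the graph of $t\mapsto\Gamma_t$. Their projections onto the $t$-axis are closed intervals, which must meet if the bisection was fine enough. Linear programming finds a common $t$, and a convex combination in $\Gamma_t$ has $\xi=0$. □

## 4. Hardness of the original optimistic problem

**THEOREM 4.1** (PLS-hardness). *Finding a weak C-stationary point $x$ of $(\mathrm P_o)$ is* PLS-*hard, even for programs satisfying* (H) *in which*

- *$X$ is a square in $\mathbb R^2$ and $K(x)$ is a fixed box;*
- *$F$ is an affine function plus half the square of an affine function;*
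- *$Q$ has corank one, and $S(x)$ is a singleton off one diagonal of $X$.*

Below the diagonal we draw an ITER instance as a system of valleys. Away from solutions, descent can stop there only at the top right corner. A jump along the diagonal makes the corresponding reply non-optimistic at that corner. Above the diagonal, descent leads back to the origin, where the jump has the opposite sign and the first valley begins.

Fix an instance $\chi$ of ITER. Put $M:=2N$, $H:=4M+2$, $X:=[0,M]^2$ and $\mathbf 1:=(1,1)$.

### 4.1. Circuits as lower-level problems

A *circuit* is a sequence of gates
$$v_j=(z_j)_+,\qquad z_j=\ell_j(x)+\sum_{i<j}a_{ji}v_i,$$
with affine functions $\ell_j$. Its outputs are affine functions of $(x,v)$.

At a given $x$, choose slopes $t_j\in[0,1]$ with $t_j=1$ if $z_j>0$ and $t_j=0$ if $z_j<0$. Setting $\nabla v_j:=t_j\nabla z_j$ and applying the chain rule defines a *formal gradient*, with respect to $x$, of any smooth function of $(x,v)$.

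Given a circuit, let the follower choose $y=(v,w,s)$ in the box $0\le v_j,w_j\le U$, $0\le s\le1$, where $U$ exceeds all $|z_j|$ on $X$. Up to terms depending only on $x$, the objective is
$$f:=(x_1-x_2)s+\sum_j\kappa^j\Big[\tfrac12\big(v_j-w_j-z_j(x,v)\big)^2+v_jw_j\Big]. \tag{4.1}$$

**LEMMA 4.2** (simulation of values and formal gradients). *Let a circuit and a quadratic function $F(x,v,s)$ be given. One can compute $\kappa>0$ in polynomial time such that the following assertions hold.*

(i) *The Hessian $Q$ is positive semidefinite of corank one. The set $S(x)$ is given by $v_j=(z_j)_+$, $w_j=(-z_j)_+$ and $s\in\operatorname{argmin}_{s'\in[0,1]}(x_1-x_2)s'$.*

(ii) *For each C-stationary vector there are a formal gradient $\xi$ of $F$, taken with $s$ fixed, and a number $\mu$ such that*
$$\xi^\top d+\mu(d_1-d_2)\ge-\|d\|_1/8\quad\text{for all }d\in T_X(x).$$
*Here $\mu=0$ if $x_1\ne x_2$, and $\mu\le0$ if $s=0$ and $\partial F/\partial s>0$.*

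*Proof.* In the variables $\kappa^{j/2}v_j$ and $\kappa^{j/2}w_j$, the Hessian of the sum in (4.1) is within $C\sqrt\kappa$ of the identity. The sum is nonnegative on the box and vanishes at the stated point. This proves (i). At that point, the multipliers of $v_j\ge0$ and $w_j\ge0$ are $\kappa^jw_j$ and $\kappa^jv_j$, and the upper bounds $U$ are inactive.

For (ii), put $V_j:=-\kappa^j\gamma_{v_j}$, $V_j':=-\kappa^j\gamma_{w_j}$, $\mu:=\gamma_s$, and
$$r_j:=\sum_{i<j}a_{ji}\kappa^{j-i}V_i,\qquad\lambda_j:=V_j-V_j'-r_j,\qquad\pi_j:=\frac{\partial F}{\partial v_j}+\sum_{l>j}a_{lj}\lambda_l .$$
For the two lower bounds of gate $j$, equation (2.3) gives
$$\beta_{v_j}=\pi_j+r_j-V_j,\qquad\beta_{w_j}=-r_j-V_j' .$$
By (2.4), $V_j\beta_{v_j}\ge0$ and $V_j'\beta_{w_j}\ge0$. Hence
$$V_j=t_j(\pi_j+r_j),\qquad V_j'=-t_j'r_j\qquad\text{with }t_j,t_j'\in[0,1].$$
If $z_j>0$, then $\beta_{v_j}=0$ and we may take $t_j=1$. If $z_j<0$, then $V_j=0$ and we may take $t_j=0$. In all cases $|\lambda_j-t_j\pi_j|\le|r_j|$.

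We have $|r_j|\le C\kappa\|V\|$. Backward induction on $j$ gives $|\pi_j|,|\lambda_j|\le C(1+\kappa\|V\|)$. Thus $\|V\|\le C(1+\kappa\|V\|)$, which yields $\|V\|\le C$ and $|r_j|\le C\kappa$.

Consequently $\lambda$ is within $C\kappa$ of the solution $\lambda^*$ of the recursion
$$\lambda_j^*=t_j\Big(\frac{\partial F}{\partial v_j}+\sum_{l>j}a_{lj}\lambda_l^*\Big).$$
This is the chain rule in reverse order, so $\xi:=\nabla_xF+\sum_j\lambda_j^*\nabla\ell_j$ is the formal gradient with slopes $t_j$. Since $B=0$ and $R^\top\gamma=\sum_j\lambda_j\nabla\ell_j+\mu(1,-1)$, the asserted inequality follows from (2.2) once $C\kappa\le1/8$.

If $x_1\ne x_2$, one bound on $s$ has a positive multiplier, so $\gamma_s=0$. If $s=0$, the constraint $-s\le0$ has $\beta_i=\partial F/\partial s$ and $(A\gamma)_i=-\mu$. Then (2.4) gives the last claim. □

### 4.2. A planar landscape

Call $j\in\{0,\dots,N-1\}$ *live* if $\chi(j)>j$. A point $k\in\mathbb Z^2$ is the tail of at most one unit edge $E_k=[k,k^+]$, defined by the first applicable rule:

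1. If $k=(2j,i)$ with $j$ live and $0\le i<j$, then $k^+:=k+(0,1)$.
2. If $k=(i,j)$ with $j$ live and $2j\le i<2\chi(j)$, then $k^+:=k+(1,0)$.

The rules have two immediate consequences.

**(E1)** If the head of an edge is not a tail, then the edge is horizontal and ends at $(2\chi(j),j)$, where $j$ solves ITER.

**(E2)** The segment $E_0=[(0,0),(1,0)]$ is an edge. Every other edge lies in $X\cap\{x_1-x_2\ge1\}$.

Using the $\ell_1$-distance, define
$$T_k(x):=8H\operatorname{dist}_1(x,E_k)-k_1-k_2-1,\qquad W(x):=\min\Big\{H,\ \min_kT_k(x)\Big\}.$$
Then $-2M\le W\le H$. Call $E_k$ *active* at $x$ if $T_k(x)=W(x)$. Note that
$$T_k(x)\le H\ \Longrightarrow\ \operatorname{dist}_1(x,E_k)<1/4. \tag{4.2}$$
Let $Z(x)$ be the convex hull of the subdifferentials $\partial T_k(x)$ of the active edges, together with $0$ if $W(x)=H$.

**LEMMA 4.3** (a common nonincreasing direction). *Suppose that some edge is active at $x\in X$. Then either $|x_2-j|<1/4$ for a solution $j$ of* ITER, *or there is $i\in\{1,2\}$ with $x_i<M$ and $\zeta_i\le0$ for all $\zeta\in Z(x)$.*

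*Proof.* Choose an active edge $E_k$ with $k_1+k_2$ minimal, and let $i$ be its coordinate direction. If $k^+$ is not a tail, (E1) and (4.2) give the first alternative.

Suppose that $k^+$ is a tail. If $x_i\ge k_i^+$, then
$$\operatorname{dist}_1(x,E_k)=\|x-k^+\|_1\ge\operatorname{dist}_1(x,E_{k^+}).$$
This gives $T_{k^+}(x)\le T_k(x)-1$, which is impossible. Hence $x_i<k_i^+\le M$.

By (4.2), any other active edge shares an endpoint with $E_k$. It cannot have tail $k$, and by minimality it cannot have head $k$. Thus every active edge contains $k^+$. A slight increase of $x_i$ therefore increases none of the corresponding distances, which gives the second alternative. □

We use the tent map $\vartheta(t):=2t-4(t-\frac12)_+$. Its iterates satisfy $\vartheta^j(t)=2\operatorname{dist}(2^{j-1}t,\mathbb Z)$ on $[0,1]$.

**LEMMA 4.4** (a circuit for the landscape). *One can construct in polynomial time a circuit computing $W$ on $X$ such that every formal gradient of its output at $x$ belongs to $Z(x)$.*

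*Proof.* Fix one of the 64 residues $c\in\{0,\dots,7\}^2$, and put $\rho_i:=(x_i-c_i+12)/8$. Choose $r$ with $0<\rho_i<2^r$ on $X$. Call $x$ *good* if $\operatorname{dist}(\rho_i,\mathbb Z)\ge1/8$ for $i=1,2$. This means that $\|x-k\|_\infty\le3$ for some $k\in c+8\mathbb Z^2$, and then $k_i=c_i+8(\lfloor\rho_i\rfloor-1)$.

Start with $\rho=\rho_i$, and for $j=r-1,\dots,0$ compute
$$z:=8(\rho-2^j)+\tfrac12,\qquad b_j:=z_+-(z-1)_+,\qquad\rho\leftarrow\rho-2^jb_j .$$
Always $b_j\in[0,1]$. At a good $x$, each $z$ is at least $3/2$ or at most $-1/2$. Thus the $b_j$ are the binary digits of $\lfloor\rho_i\rfloor$, and their formal gradients vanish.

The Boolean operations $1-b$ and $(b+b'-1)_+$ preserve both the range $[0,1]$ and the vanishing of formal gradients. Use them to compute a flag $\mathsf b$ indicating whether $k$ is a tail, and the binary digits of $k$ and $k^+$. Each coordinate has $\log_2M$ digits, which are set to zero if $k$ is not a tail. At arbitrary $x$, write $k$ and $k^+$ for the weighted sums of these outputs, and put
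$$\begin{aligned}\widetilde T_c:={}&8H\sum_i\big[(k_i-x_i)_++(x_i-k_i^+)_+\big]-k_1-k_2-1\\&+16H(1-\mathsf b)+16H\sum_i\big(\tfrac14-\operatorname{dist}(\rho_i,\mathbb Z)\big)_+ .\end{aligned}$$
The distances to $\mathbb Z$ are computed by iterating $\vartheta$.

If $x$ is not good, or if $\mathsf b=0$, then $\widetilde T_c>H$. Otherwise $\widetilde T_c\ge T_k$. Conversely, suppose that $T_k(x)\le H$ for a tail $k\in c+8\mathbb Z^2$. Then $\|x-k\|_\infty<2$ by (4.2). Hence $x$ is good and the arguments in the last sum are strictly negative. In this case $\widetilde T_c(x)=T_k(x)$, and all formal gradients of $\widetilde T_c$ lie in $\partial T_k(x)$.

It follows that $W=\min\{H,\min_c\widetilde T_c\}$. Compute this by repeated use of $\min\{a,b\}=a-(a-b)_+$. A formal gradient of the result is a convex combination of formal gradients of the arguments attaining the minimum. □

### 4.3. Proof of Theorem 4.1

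Put $J:=2(x_1+x_2)-W$, which lies in $[-2H,2H]$, and $\hat J:=(J+2H)/(4H)$. Extend the circuit of Lemma 4.4 by the output
$$\Theta:=8H^2\sum_{j=1}^r4^{-j}\vartheta^j(\hat J),$$
where the integer $r$ is chosen below.

Every formal slope $\vartheta'\in[-2,2]$ at $t\in[0,1]$ satisfies
$$1-2t=\tfrac14\vartheta'\,\big[1+(1-2\vartheta(t))\big].$$
This includes $t=1/2$, where both sides vanish. Iterating the identity shows that each formal derivative of $\sum_{j\le r}4^{-j}\vartheta^j$ at $t$ is within $2^{-r}$ of $1-2t$. Hence, formally,
$$\nabla\Theta=(-J+\epsilon)\nabla J\qquad\text{with }|\epsilon|\le2^{1-r}H .$$

Let the follower be (4.1) for the extended circuit, and set
$$F:=W-x_1-x_2+\Theta+\tfrac12(s+J)^2 .$$
Since $W$, $J$ and $\Theta$ are affine in $(x,v)$, the program has the form stated in the theorem.

Let $\zeta\in Z(x)$ be the formal gradient of $W$, so that $\|\zeta\|_\infty\le8H$. The formal gradient of $F$ is $\zeta-\mathbf 1+(s+\epsilon)(2\cdot\mathbf 1-\zeta)$. Choose $r=O(\log H)$ with $2^{1-r}H(8H+2)\le1/8$. By Lemma 4.2, every C-stationary vector satisfies
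$$\big[(1-s)(\zeta-\mathbf 1)+s\mathbf 1\big]^\top d+\mu(d_1-d_2)\ge-\|d\|_1/4\quad\text{for all }d\in T_X(x) \tag{4.3}$$
for some $\zeta\in Z(x)$. Assume in addition that $y\in S_o(x)$. On the diagonal this means that $s$ is the projection of $-J$ onto $[0,1]$.

*Case 1: $x_1<x_2$.* Here $s=1$ and $\mu=0$. The direction $d=(0,-1)$ violates (4.3).

*Case 2: $x_1=x_2>0$.* Take $d=-\mathbf 1$, for which the term with $\mu$ vanishes. If $W(x)=H$, then $J\le-2$ and $s=1$, so the left-hand side of (4.3) equals $-2$. If $W(x)<H$, then (E2) and (4.2) show that only $E_0$ is active and that $x_1<1/4$. Thus $\zeta=(0,8H)$, and the left-hand side equals $-(1-s)(8H-2)-2s\le-2$. Both possibilities violate (4.3).

*Case 3: $x=0$.* Only $E_0$ is active, so $W=-1$, $J=1$ and $\zeta_1\le0$. Hence $s=0$ and $\partial F/\partial s=1$, which gives $\mu\le0$. The direction $d=(1,0)$ violates (4.3).

*Case 4: $x_1>x_2$.* Here $s=0$ and $\mu=0$. If no edge is active, then $\zeta=0$, and $d=(0,1)$ violates (4.3). If the second alternative of Lemma 4.3 holds, the $i$th unit vector violates (4.3).

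Only the first alternative of Lemma 4.3 remains. Thus the integer nearest to $x_2$ solves ITER. The construction takes polynomial time, and the proof is complete. □

**REMARK 4.5.** For these instances, $(\mathrm P)$ has an M-stationary point at the known location $x=(M,M)$, $s=0$. To see this, let $\gamma$ minimize $\frac12\gamma^\top Q\gamma+\nabla_yF^\top\gamma$ subject to $(A\gamma)_i=0$ for all active $i$, and let $\beta$ be the multiplier. All products in (2.4) vanish. The computations above show that each component of $\nabla_xF+R^\top\gamma$ is within $1/4$ of $-1$, so (2.2) holds at this corner. The point fails only the requirement $y\in S_o(x)$.

## 5. Applications to the comparison of the two optimistic models

**THEOREM 5.1** (complexity of weak stationarity). *For linear-quadratic programs satisfying* (H), *the following assertions hold.*

(i) *The problem $\mathrm{STAT}(\mathrm P_o)$ is* PLS-*complete, and so is its version with M-stationarity. This remains true for $n=2$ and convex $F$.*

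(ii) *The problem $\mathrm{STAT}(\mathrm P)$ is* CLS-*complete. So is $\mathrm{STAT}(\mathrm P_o)$ under the promise that $\varphi_o$ is continuous on $X$.*

(iii) *There is a polynomial-time Turing reduction from $\mathrm{STAT}(\mathrm P_o)$ to $\mathrm{STAT}(\mathrm P)$ if and only if* PLS = CLS.

*Proof.* Assertion (i) combines Theorems 3.3 and 4.1.

By Lemma 3.1(i), every solution of $\mathrm{STAT}(\mathrm P_o)$ has an accessible triple. Thus the problem in Theorem 3.2 belongs to PLS as well as PPAD, and hence to CLS. Its solutions solve $\mathrm{STAT}(\mathrm P)$. By Lemma 3.1(ii), they also solve $\mathrm{STAT}(\mathrm P_o)$ when $\varphi_o$ is continuous. For hardness in (ii), take $X=[0,1]^n$, $f=0$, $K(x)=[0,1]$ and $F$ independent of $y$, and apply Theorem 2.2(ii).

If the reduction in (iii) exists, then (i), (ii) and Theorem 2.2(iv) give PLS $\subset$ PPAD, so PLS = CLS. The converse follows from the two completeness statements. □

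Assertion (iii) allows the reduction to construct arbitrary new programs satisfying (H). Unless PLS = CLS, no polynomial number of calls to an arbitrary C-stationarity solver for $(\mathrm P)$ is enough, even with lifting, regularization, or optimistic reselection of the reply between the calls.

**REMARK 5.2.** If $S$ is Lipschitz-like relative to $X$ at every point of its graph, then $\varphi_o$ is continuous on $X$. The stability property studied in [6] thus also places $\mathrm{STAT}(\mathrm P_o)$ in CLS. A sufficient condition on the data alone is $\operatorname{range}R\subset\operatorname{range}Q$. In that case $Rh$ can be absorbed into $Qw$ in (3.2), so every accessible triple has $y\in S_o(x)$. This covers followers whose objective does not depend on $x$, and those whose quadratic objective is jointly convex after adding a term in $x$ alone.

We finally turn to the strong notions of [6]. A point $x$ is C-stationary for $(\mathrm P_o)$ in the strong sense if *every* feasible triple $(x,y,u)$ with $y\in S_o(x)$ extends to a C-stationary vector. For $(\mathrm P)$ the quantifier ranges over $u$ only, so the strong and weak notions agree when multipliers are unique. The definitions for M-stationarity are analogous. The next proof uses a homogenization argument of the kind familiar from local minimization; cf. [1, 18].

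**PROPOSITION 5.3** (strong stationarity). *Finding a point that is C-stationary, or M-stationary, for $(\mathrm P_o)$ in the strong sense is NP-hard. This holds for programs satisfying* (H) *in which $S$ is constant and lower-level multipliers are unique.*

*Proof.* Take a graph with edge set $\mathcal E$ and an integer $c\ge1$. Let $x=(t,z)$, and put
$$X:=\{(t,z)\mid|z_i|\le t\le1\text{ for all }i\},\qquad f:=0,\qquad K(x):=[-1,1]^{\mathcal E},$$
$$F(x,y):=(2c-1)t-\sum_{ij\in\mathcal E}y_{ij}(z_i-z_j).$$
Then $u=0$ is the only lower-level multiplier, and $\varphi_o(x)=(2c-1)t-\sum_{ij\in\mathcal E}|z_i-z_j|$. Global minimizers are stationary in the required sense, with $\gamma=0$.

Let $x$ be any such stationary point. Since $B=0$ and $R=0$, condition (2.2) says that $x$ minimizes the linear function $F(\cdot,y)$ on $X$ for every $y\in S_o(x)$. As $0\in X$, we get $\varphi_o(x)\le0$.

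If $t>0$, the convex function $\sum|z_i-z_j|$ is at least $2c-1$ at the point $z/t$ of the cube $\|z\|_\infty\le1$. It is then at least $2c-1$ at a vertex, so the graph has a cut of size at least $c$.

If $t=0$, then $S_o(x)$ is the whole box. Hence $F\ge0$ on $X\times[-1,1]^{\mathcal E}$, and there is no such cut. The point $x$ therefore decides MAX-CUT. □

On the programs of Proposition 5.3, strong C-stationarity for $(\mathrm P)$ can be attained within CLS. Unless NP = coNP, the two strong C-stationarity tasks are therefore not polynomially equivalent, even when $S$ is Lipschitz continuous.

All these results concern exact solutions with binary-encoded data, and the construction in Section 4 uses exponentially large coefficients. We do not know whether Theorem 4.1 remains true for an affine leader objective.
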